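\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{\bfseries Memory Allocation in Echo State Networks via Free Probability:\\ An Exact Law for Losing the Middle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear echo state network (ESN) that is much wider than its input acts as ridge regression with exponential lag weights. We ask what replaces these weights when the inputs compete for neurons. For white inputs whose number of channels is proportional to the width, we find the exact memory curve and test risk of a class of reservoirs that includes i.i.d.\ and orthogonal matrices. One rule governs the answer: the discount at each lag is the squared modulus of the largest eigenvalue left over by the older inputs. The weights are therefore log-convex, and they are exponential only for orthogonal reservoirs. When the spectrum crosses the unit circle, the network keeps both ends of a long sequence and loses the middle. At relative position $x$ in a sequence of length $T$, the memory follows the universal profile $T^{-2}\sin^{-2}(\pi x)$. For a Gaussian reservoir, the worst-remembered input is best served by the spectral radius $1+(1+o(1))/\sqrt T$, which asymptotically gives it four times the memory available at the edge of stability.
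\end{abstract}

\section{Introduction}

An echo state network \cite{jaeger01} compresses a sequence into the state of a fixed recurrent system and trains a linear readout on that state. What it can learn depends on which parts of the sequence survive the compression.

Moakher, Tiomoko, Louart and Liao \cite{moakher} describe this for a scalar sequence of fixed length $T$ and a Gaussian reservoir of width $n\to\infty$. Their ESN is equivalent to ridge regression on exponentially weighted inputs. If the spectral radius is $r$, the input at lag $k$ has weight $r^{2k}$.\footnote{In the notation of \cite{moakher}, $r=1/\varphi$. The weight is printed there as $\varphi^{-k}$. The limiting squared norm of the corresponding column is $\varphi^{-2k}$, which we use.} Each sample in their model is a separate finite sequence, read from the zero state. The reservoir therefore need not be stable, and their normalization allows $r>1$.

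An exponential weight is monotone, so it favors either the newest inputs or the oldest. It is also derived in a limit where the reservoir has room for everything. This leads to our question: \emph{when the reservoir cannot hold the whole sequence, how does it divide its neurons among the lags?}

\paragraph{Our approach.}
We keep the learning problem of \cite{moakher} and give the input $d$ channels, with $d/n\to\beta>0$. Each lag then occupies a positive fraction of the reservoir. Free subordination removes one lag at a time and yields a scalar boundary value problem. We solve this problem for long sequences through an almost conserved quantity.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Allocation law (Theorem~\ref{thm:law}, Corollary~\ref{cor:risk}).} We determine the limiting memory at every lag, and the test risk, from the radial distribution of the limiting spectrum.
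\item \textbf{Shape (Theorem~\ref{thm:shape}).} The memory curve has no strict interior maximum. If a fraction $p\in(0,1)$ of the spectrum lies outside the unit circle, a fraction $p$ of the reservoir goes to the beginning of a long sequence, and the curve is U-shaped.
\item \textbf{Universal profile (Theorem~\ref{thm:profile}).} We find the memory in the middle of the sequence, with its constant, uniformly as $r$ decreases to one.
\item \textbf{Optimal spectral radius (Theorem~\ref{thm:opt}).} For every non-orthogonal reservoir in the class, the smallest memory jumps by a factor of four just above $r=1$. The Gaussian optimum is $1+(1+o(1))/\sqrt T$.
\end{enumerate}

\section{Related Work}

The memory curve was introduced by Jaeger \cite{jaeger02}. For orthogonal reservoirs with scalar input, White, Lee and Sompolinsky \cite{white} obtained a logistic curve by an annealed approximation. The orthogonal case of Theorem~\ref{thm:law} has the same form. Couillet et al.\ \cite{couillet} analyzed noisy linear ESNs on one scalar trajectory. Memory for high-dimensional input was explored in \cite{hermans}, and the effect of ill-conditioning on memory estimates in \cite{ballarin}.

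Among recent works, Malacarne, Ceni and Gallicchio \cite{malacarne} compute limiting kernels of leaky reservoirs by free probability. Their input dimension is fixed, as in \cite{moakher}, so the lags do not compete. Seleznova \cite{seleznova} finds the exact state energy of complex Gaussian recurrences at finite width. The closest spectral results concern stationary covariances of stable systems driven in every coordinate. Zavatone-Veth derived a functional equation for that spectrum in discrete time by a formal free probability calculation (see the account in \cite[Section~1.1]{feng}), and Feng \cite{feng} proved a near-critical law in continuous time. Layerwise recursions for spectra also occur in deep feedforward models \cite{fanwang,schroder}. Our question concerns the share of each lag in the state, which involves the singular vectors of the input-to-state map as well as its spectrum.

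A preference for both ends of a sequence has been observed in language models \cite{liu} and in Mamba \cite{mamba}, and a preference for the beginning in trained state-space models \cite{morita}. In our model the effect arises without any training of the recurrence.

We use three established tools: the treatment of powers of $R$-diagonal elements by Haagerup and Larsen \cite{hl}, Biane's subordination theorems \cite{biane}, and the asymptotic risk of Gaussian ridge regression \cite{hastie,bach}. To our knowledge, the allocation law, the profile and the optimal radius are new.

\paragraph{Notation}
Vectors are bold, and $\|\cdot\|$ is the Euclidean or operator norm. For a $dT\times dT$ matrix $F$, the $d\times d$ blocks are $F_{jk}$, $0\le j,k<T$. Positive constants $c,C$ may change from line to line. Random quantities converge in probability.

\paragraph{Organization}
Section~\ref{sec:setting} gives the model and Section~\ref{sec:results} the results. Section~\ref{sec:compare} compares two standard reservoirs, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

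\section{Problem Setting}\label{sec:setting}

\paragraph{Training and test setup.}
An input is a standard Gaussian vector $\bu=(\bu_0,\dots,\bu_{T-1})\in\R^{dT}$. The index is the lag, so $\bu_{T-1}\in\R^d$ is read first and $\bu_0$ last. The label is
\[
y=\bt^\top\bu+\epsilon=\sum_{k=0}^{T-1}\bt_k^\top\bu_k+\epsilon ,
\]
where $\bt$ is deterministic, $\|\bt\|=O(1)$, and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\bu$. We observe $N$ independent samples.

\paragraph{Feature representation.}
A linear ESN has recurrent weights $W\in\R^{n\times n}$ and input weights $B\in\R^{n\times d}$. Started from zero, it ends in the state
\[
\bz=S\bu,\qquad S=[\,B,\ WB,\ \dots,\ W^{T-1}B\,].
\]

\paragraph{Linear readout.}
The readout $\hat{\mathbf a}$ minimizes $N^{-1}\sum_i(y_i-\mathbf a^\top\bz_i)^2+\lambda\|\mathbf a\|^2$. Its risk on a fresh sample is $\mathcal R=\E[(y'-\hat{\mathbf a}^\top\bz')^2\mid W,B]$.

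\begin{definition}[Memory curve]
For $\kappa>0$ let $P_\kappa=S^\top(SS^\top+\kappa I)^{-1}S$, and let $P_0$ be the orthogonal projection onto the row space of $S$. The memory at lag $k$ is
\[
\hat m_k(\kappa)=\frac1d\Tr\,(P_\kappa)_{kk}\in[0,1].
\]
\end{definition}

This is the fraction of the variance of $\bu_k$ explained by the final state, observed in white Gaussian noise of variance $\kappa$. Since $d\sum_k\hat m_k\le n$, we regard $d\hat m_k$ as the number of neurons given to lag $k$.

\section{Main Technical Results}\label{sec:results}

\subsection{Asymptotic characterization of memory and risk}

\begin{assumption}[Reservoir]\label{as:res}
The matrix $B$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and is independent of $W=rW_0$, where $r>0$. We have $\|W_0\|\le C$ with probability tending to one. Moreover, $W_0$ converges in $*$-moments to an $R$-diagonal element, that is, a product of a positive element and a Haar unitary free from it. The limiting spectral law $\nu$ of $W_0W_0^\top$ has mean one and no atom at zero.
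\end{assumption}

This covers matrices with centered i.i.d.\ sub-Gaussian entries scaled to variance $1/n$, the normalized Gaussian matrices of \cite{moakher}, and Haar orthogonal matrices. It also covers the product of a Haar orthogonal matrix with a bounded deterministic matrix whose squared singular values have limiting law $\nu$. See \cite{ms} for background. We call the case $\nu=\delta_1$ \emph{orthogonal}.

\begin{assumption}[Proportional regime]\label{as:prop}
The length $T$ is fixed, and $n,d,N\to\infty$ with $d/n\to\beta\in(0,\infty)$ and $n/N\to\gamma\in(0,\infty)$.
\end{assumption}

\paragraph{Asymptotic Expressions.}
For a compactly supported law $\mu\ne\delta_0$ on $[0,\infty)$, define $\Lambda_\mu$ by
\begin{equation}\label{eq:Lambda}
\Lambda_\mu(t)=\frac{st}{1-t}\qquad\text{when}\qquad t=\int\frac{x}{x+s}\,\mu(dx),\quad s>0 .
\end{equation}
This is the reciprocal of the $S$-transform of $\mu$ at $-t$. Put $\Lambda=r^2\Lambda_\nu$, extended continuously to $[0,1]$. It is analytic on $[0,1)$, with $\Lambda(0)=r^2$ and $\Lambda'(0)=-r^2\operatorname{Var}(\nu)$. If $\nu\neq\delta_1$, then $\Lambda'<0$ on $[0,1)$. Indeed, $dt/ds<0$, while $st/(1-t)=(\int(x+s)^{-1}d\nu)^{-1}-s$ has positive derivative by Cauchy--Schwarz. The two main examples are
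\[
\Lambda(t)=r^2(1-t)\quad\text{(Gaussian or i.i.d.)},\qquad \Lambda(t)=r^2\quad\text{(orthogonal)}.
\]

By \cite{hl}, when $\nu\ne\delta_1$ the Brown measure of the limit of $W$ gives mass $t$ to $\{|z|^2>\Lambda(t)\}$. We call this measure the limiting spectrum; for i.i.d.\ matrices it is the circular law. Thus $r$ is its radius, and $\Lambda(t)$ is the squared modulus at relative rank $t$, counted from the outside.

\begin{theorem}[Allocation Law]\label{thm:law}
Let $\kappa>0$, or let $\kappa=0$ and $\beta T>1$. There is a unique $(g_0,\dots,g_{T-1})\in(0,\infty)^T$ such that, with
\[
m_k=\frac{g_k}{1+g_k},\qquad M_k=\beta\sum_{j=k}^{T-1}m_j,
\]
we have
\begin{equation}\label{eq:system}
\kappa g_0+M_0=1,\qquad g_k=\Lambda(M_k)\,g_{k-1}\quad(1\le k<T).
\end{equation}
Under Assumptions~\ref{as:res} and~\ref{as:prop}, $\hat m_k(\kappa)\to m_k$ and $\bt^\top P_\kappa\bt-\sum_km_k\|\bt_k\|^2\to0$.
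\end{theorem}
\begin{proof}
See Appendix~\ref{app:law}. In the limit, the repeated uses of $W$ and $B$ can be replaced by free copies. Each lag is then removed by one additive and one multiplicative subordination.
\end{proof}

\begin{remark}[Interpretation]
The number $M_k$ is the fraction of the reservoir held by the inputs of lag at least $k$. Equation~\eqref{eq:system} acts as if these inputs had taken the $nM_k$ eigenvalues of largest modulus, leaving the next one to set the discount at lag $k$. For a Gaussian reservoir and $\kappa>0$,
\[
\kappa g_k=r^{2k}\prod_{j=0}^k(1-M_j).
\]
As $\beta\to0$ the product tends to one, and the exponential weights of \cite{moakher} return.
\end{remark}

\begin{corollary}[Test Risk]\label{cor:risk}
Let $\lambda>0$, and let $\kappa>0$ be the unique root of $\lambda/\kappa+\gamma M_0(\kappa)=1$. Under Assumptions~\ref{as:res} and~\ref{as:prop},
\[
\mathcal R-\frac{\sigma^2+\sum_ke_k\|\bt_k\|^2}{1-\alpha}\to0,\qquad
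e_k=1-m_k+\kappa\,\partial_\kappa m_k,\qquad \alpha=\gamma(M_0+\kappa\,\partial_\kappa M_0).
\]
Moreover, $(1-m_k)^2\le e_k\le1-m_k$. For least squares with $\gamma<1$ and $\beta T>1$, the same limit holds with $e_k=1-m_k(0)$ and $\alpha=\gamma$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

\subsection{Application to long sequences}

From now on we study the solution of \eqref{eq:system}, so the limit $n\to\infty$ is always taken first. When $\nu\ne\delta_1$ and $\Lambda(1)<1\le r^2$, define $p\in[0,1)$ and $\varrho>0$ by
\[
\Lambda(p)=1,\qquad \varrho=-1/\Lambda'(p).
\]
Here $p$ is the fraction of the limiting spectrum outside the unit circle, and $\varrho$ is the density of $\log|z|^2$ at zero (one-sided if $r=1$). For a Gaussian reservoir, $p=1-r^{-2}$ and $\varrho=r^{-2}$.

\begin{theorem}[Shape of the Memory Curve]\label{thm:shape}
Let $\nu\ne\delta_1$.
\begin{enumerate}[label=\textup{(\roman*)}]
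\item The sequence $\log g_k$ is strictly convex, so $m_k$ has no interior local maximum. It is decreasing if $r\le1$ and increasing if $\Lambda(1)\ge1$.
\item Let $\Lambda(1)<1<r^2$ and fix $\beta,\kappa$. For all large $T$ and all $0\le k<T$,
\[
\min(m_0,m_{T-1})\ge c,\qquad |M_k-p|\le\frac{C}{\sqrt{\min(k+1,T-k)}} .
\]
\item Let $\Lambda(1)<1<r^2$ and $\kappa=0$. If $\beta\to0$, $\beta T\to\ell\in(1,\infty)$ and $\beta k\to x$, then
\[
m_k\to\begin{cases}1,& x<1-p\ \text{ or }\ x>\ell-p,\\ 0,&1-p<x<\ell-p.\end{cases}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

In regime (iii), the network asymptotically keeps the first $pn/d$ and the last $(1-p)n/d$ inputs in full, and drops those in between. The next theorem measures what remains in the middle when $\beta$ is fixed.

\begin{theorem}[Universal Profile]\label{thm:profile}
Fix $\nu\ne\delta_1$, $\beta>0$, $\bar\kappa\ge0$, $\delta\in(0,\frac12)$, and $\bar r\ge1$ with $\bar r^2\Lambda_\nu(1)<1$. Let $\phi\in[\pi/2,\pi)$ solve
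\[
-2\phi\cot\phi=T(r^2-1).
\]
As $T\to\infty$, uniformly in $r\in[1,\bar r]$, $\kappa\in[0,\bar\kappa]$ and $\delta T\le k\le(1-\delta)T$,
\[
m_k=\frac{2\varrho\,\phi^2}{\beta T^2\sin^2(\phi k/T)}\Bigl(1+O\bigl(\tfrac{\log T}{T}\bigr)\Bigr),
\qquad
\min_{0\le j<T}m_j=\frac{2\varrho\,\phi^2}{\beta T^2}\Bigl(1+O\bigl(\tfrac{\log T}{T}\bigr)\Bigr).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:profile}. Where the weights are small, \eqref{eq:system} is a discrete version of Liouville's equation $(\log g)''=\beta g/\varrho$. We show that the first integral of this equation is almost conserved, and use it to count the steps between the two ends.
\end{proof}

\begin{remark}[Symmetry]
For fixed $r>1$ we have $\phi\to\pi$. If $k/T\to x\in(0,1)$, then
\[
T^2m_k\to\frac{2\pi^2\varrho}{\beta\sin^2(\pi x)} .
\]
The worst position is thus the midpoint, however unequally the two ends share the reservoir. The limit does not depend on $\kappa$, and it depends on $W$ only through $\varrho$. For $\gamma<1$, Corollary~\ref{cor:risk} has $\kappa\le\lambda/(1-\gamma)$, so the theorem applies to the trained readout. At $r=1$ we have $\phi=\pi/2$, and the sequence covers only the decreasing half of the profile.
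\end{remark}

Write $\mu_T(r)=\min_km_k$. For least squares, the largest limiting risk over unit-norm teachers is $(\sigma^2+1-\mu_T(r))/(1-\gamma)$. Maximizing $\mu_T$ therefore gives the minimax spectral radius.

\begin{theorem}[Optimal Spectral Radius]\label{thm:opt}
Fix $\beta>0$, $\kappa\ge0$ and $\nu\ne\delta_1$, and let $T\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $\max_{r\le1}\mu_T(r)=\mu_T(1)\sim\pi^2/(2\operatorname{Var}(\nu)\beta T^2)$. If $r_T\to1$ and $T(r_T-1)\to+\infty$, then $\mu_T(r_T)/\mu_T(1)\to4$.
\item For a Gaussian reservoir, both $\sup_{r>0}\mu_T(r)$ and $\mu_T(1+T^{-1/2})$ equal
\[
\frac{2\pi^2}{\beta T^2}\Bigl(1-\frac4{\sqrt T}+O\bigl(\tfrac{\log T}{T}\bigr)\Bigr).
\]
Every sequence with $\mu_T(r_T)\ge\mu_T(1+T^{-1/2})$ satisfies $\sqrt T\,(r_T-1)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}. In the Gaussian case, raising $r$ increases $\phi$ and lowers $\varrho$. The two effects balance at $r-1\sim T^{-1/2}$.
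\end{proof}

The factor four does not require exponentially large states. At $r=1+(\log T)/T$, the limiting energy per neuron, $\beta\sum_{k<T}r^{2k}$, is $O(T^3)$.

\section{Comparing Gaussian and Orthogonal Reservoirs}\label{sec:compare}

\paragraph{Memory beyond a given lag.}
Every reservoir in our class has $\Lambda\le r^2$. By Lemma~\ref{lem:compare} below, at a given spectral radius the orthogonal reservoir maximizes all the tail memories $M_k$ simultaneously. By Theorem~\ref{thm:shape}(i), for $T\ge3$ it is also the only one whose weights are exactly exponential.

\paragraph{The worst position.}
For fixed $r,\beta,\kappa$ and $T\to\infty$, the smallest memory $\mu_T(r)$ behaves as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $r<1$ & $r=1$ & $r>1$\\
\midrule
Gaussian & $O(r^{2T})$ & $\sim\pi^2/(2\beta T^2)$ & $\sim2\pi^2/(r^2\beta T^2)$\\
Orthogonal & $O(r^{2T})$ & $\sim1/(\beta T)$ & $O(r^{-2T})$\\
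\bottomrule
\end{tabular}
\end{center}
The exponential bounds hold because the weights decay at least geometrically from one end, and at most $2/\beta$ of them exceed one. In the orthogonal case with $r=1$ all weights are equal, so \eqref{eq:system} gives $m_k\sim1/(\beta T)$. No reservoir can do better, since $M_0\le1$.

Orthogonal reservoirs are thus optimal when tuned to $r=1$, but any fixed error in $r$ makes some input exponentially faint. Gaussian reservoirs lose a factor of order $T$, and retain polynomial memory of every input for all $r\ge1$.

\section{Conclusion}\label{sec:conclusion}

When the lags compete for neurons, the whole radial spectrum of the reservoir determines its inductive bias. The exponential weights become log-convex, and a spectrum that crosses the unit circle produces a U-shaped memory curve with a universal middle. Our results assume white Gaussian inputs, linear dynamics, and a width that diverges before the length. Temporally correlated inputs and error bounds at finite width remain open.

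\appendix

\section{Proof of Theorem~\ref{thm:law} and Corollary~\ref{cor:risk}}\label{app:law}

Throughout the appendices, $M_T=0$.

\subsection{Uniqueness}

\begin{lemma}[Comparison]\label{lem:compare}
Let $g$ and $\tilde g$ be positive solutions of \eqref{eq:system} for $(\Lambda,\kappa)$ and $(\tilde\Lambda,\tilde\kappa)$, with the same $\beta$ and $T$. If $\Lambda\le\tilde\Lambda$ and $\kappa\ge\tilde\kappa\ge0$, then $M_k\le\tilde M_k$ for all $k$. In particular, \eqref{eq:system} has at most one positive solution.
\end{lemma}
\begin{proof}
Suppose that $\max_j(M_j-\tilde M_j)>0$, and let $k$ be the last index attaining the maximum. Then $k<T$ and $m_k>\tilde m_k$, so $g_k>\tilde g_k$. If $k=0$, then $\kappa g_0+M_0>\tilde\kappa\tilde g_0+\tilde M_0$, which is impossible. If $k\ge1$, maximality gives $m_{k-1}\le\tilde m_{k-1}$. Since $\Lambda$ is nonincreasing,
\[
g_k=\Lambda(M_k)g_{k-1}\le\tilde\Lambda(\tilde M_k)\tilde g_{k-1}=\tilde g_k ,
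\]
again a contradiction.
\end{proof}

\subsection{Subordination}

We work in a von Neumann algebra with a faithful normal tracial state $\tau$, and write $E_{\mathcal B}$ for the trace-preserving conditional expectation onto a von Neumann subalgebra $\mathcal B$. Let $x\in\mathcal B$ and $a$ be nonzero positive elements, with $a$ free from $\mathcal B$, and let $s>0$. We use the following published facts.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Additive subordination} \cite{biane}. There are $s_1,s_2>0$ with
\[
E_{\mathcal B}(a+x+s)^{-1}=(x+s_1)^{-1},\qquad E_{W^*(a)}(a+x+s)^{-1}=(a+s_2)^{-1}.
\]
\item \emph{Multiplicative subordination} \cite{biane}. For $Y=x^{1/2}ax^{1/2}$ there is $s_3>0$ with
\[
E_{\mathcal B}[Y(Y+s)^{-1}]=x(x+s_3)^{-1}.
\]
\item \emph{Multiplicativity of the $S$-transform} \cite{bv}. Writing $\Lambda_x$ for the function \eqref{eq:Lambda} of the law of $x$, we have $\Lambda_Y=\Lambda_a\Lambda_x$ on the common domain.
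\item \emph{Marchenko--Pastur equation} \cite{ms}. If $b$ has the limiting law of $BB^\top$ and $g=\tau[(b+s)^{-1}]$, then $1-sg=\beta g/(1+g)$.
\end{enumerate}
Facts (F1) and (F2) are usually stated for $\mathcal B=W^*(x)$. They hold for larger $\mathcal B$ because $E_{\mathcal B}$ and $E_{W^*(x)}$ agree on $W^*(a,x)$. Indeed, an alternating product of centered elements that contains a letter from $W^*(a)$ is orthogonal to $\mathcal B$.

\begin{lemma}[Removing one multiplication]\label{lem:peel}
In the setting above, let $a=h^2$ with $h\ge0$. For every $A\in\mathcal B$ with $0\le A\le x$,
\[
\tau[hAh\,(hxh+s)^{-1}]=\tau[A(x+s_3)^{-1}].
\]
Moreover, $s/s_3=\Lambda_a(t)$, where $t=\tau[x(x+s_3)^{-1}]$.
\end{lemma}
\begin{proof}
Since $0\le A\le x$, we can write $A=x^{1/2}A'x^{1/2}$ with $A'\in\mathcal B$. We also have $x^{1/2}h(hxh+s)^{-1}hx^{1/2}=Y(Y+s)^{-1}$. By (F2), the left side of the claim equals
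\[
\tau[A'Y(Y+s)^{-1}]=\tau[A'x(x+s_3)^{-1}]=\tau[A(x+s_3)^{-1}].
\]
Taking traces in (F2) gives $\tau[Y(Y+s)^{-1}]=t$. Hence $\Lambda_Y(t)=st/(1-t)$ and $\Lambda_x(t)=s_3t/(1-t)$, and (F3) finishes the proof.
\end{proof}

\subsection{The limit of the memory curve}

We take $\kappa>0$ in Steps 1--3.

\paragraph{Step 1: Untying the weights.}
The matrix $BB^\top$ is orthogonally invariant and independent of $W$, so the two are asymptotically free. Thus $(W,BB^\top)$ converges in $*$-moments to $(w,b)$, where $w=hu$, the elements $h,u,b$ are $*$-free, $u$ is a Haar unitary, $h\ge0$, and $\Lambda_{h^2}=\Lambda$.

Following \cite{hl}, put $h_j=u^jhu^{-j}$, and likewise $b_j=u^jbu^{-j}$. The algebras $u^jW^*(h,b)u^{-j}$ are free. To see this, note that an alternating product of their centered elements is an alternating product of centered elements of $W^*(h,b)$ and nonzero powers of $u$. Hence all the $h_j$ and $b_j$ are jointly free.

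For $0\le k\le j<T$ define
\[
A_{k,j}=h_k\cdots h_{j-1}\,b_j\,h_{j-1}\cdots h_k,\qquad X_k=\sum_{j=k}^{T-1}A_{k,j},\qquad X_T=0,
\]
where $A_{k,k}=b_k$. Then $X_k=b_k+h_kX_{k+1}h_k$. Since $w^j=h_0\cdots h_{j-1}u^j$, we have $w^jbw^{*j}=A_{0,j}$, and $X_0$ is the limit of $SS^\top$. All norms are bounded with probability tending to one, so polynomial approximation gives
\begin{equation}\label{eq:freelimit}
\hat m_j(\kappa)\to\beta^{-1}\tau[A_{0,j}(X_0+\kappa)^{-1}].
\end{equation}

\paragraph{Step 2: Removing the lags.}
Let $\mathcal B_k=W^*(h_j,b_j:j\ge k)$ and $\kappa_0=\kappa$. Given $\kappa_k>0$, set $g_k=\tau[(X_k+\kappa_k)^{-1}]$ and $m_k=g_k/(1+g_k)$.

For $k<T-1$, apply (F1) with $a=b_k$, $x=h_kX_{k+1}h_k$, $s=\kappa_k$ and $\mathcal B=W^*(h_k,\mathcal B_{k+1})$. This gives
\[
g_k=\tau[(h_kX_{k+1}h_k+s_1)^{-1}]=\tau[(b_k+s_2)^{-1}].
\]
By (F1) and (F4),
\begin{equation}\label{eq:own}
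\tau[b_k(X_k+\kappa_k)^{-1}]=1-s_2g_k=\beta m_k .
\end{equation}
For $k=T-1$, the same identity holds with $s_2=\kappa_k$.

For $k<T-1$, next apply Lemma~\ref{lem:peel} with $h=h_k$, $x=X_{k+1}$ and $s=s_1$, and set $\kappa_{k+1}=s_3$. Together with (F1), it shows that for $A\in\mathcal B_{k+1}$ with $0\le A\le X_{k+1}$,
\begin{equation}\label{eq:step}
\tau[h_kAh_k(X_k+\kappa_k)^{-1}]=\tau[h_kAh_k(h_kX_{k+1}h_k+s_1)^{-1}]=\tau[A(X_{k+1}+\kappa_{k+1})^{-1}].
\end{equation}
Iterating \eqref{eq:step} and ending with \eqref{eq:own}, we get
\[
\tau[A_{k,j}(X_k+\kappa_k)^{-1}]=\beta m_j\qquad(k\le j<T).
\]
The case $k=0$ identifies the limit in \eqref{eq:freelimit} as $m_j$. Summing over $j\ge k$ gives $1-\kappa_kg_k=M_k$, which for $k=0$ is the first equation of \eqref{eq:system}. Finally, \eqref{eq:step} with $A=X_{k+1}$ gives $1-s_1g_k=M_{k+1}=1-\kappa_{k+1}g_{k+1}$. By the last part of Lemma~\ref{lem:peel},
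\[
g_{k+1}/g_k=s_1/\kappa_{k+1}=\Lambda(M_{k+1}).
\]
So $g$ solves \eqref{eq:system}.

\paragraph{Step 3: Quadratic forms.}
Let $F=S^\top f(SS^\top)S$ with $f$ continuous on $[0,\infty)$. Then $n^{-1}\Tr F_{jk}\to\tau[w^kbw^{*j}f(X_0)]$. Replacing $u$ by $e^{i\vartheta}u$ preserves the joint law of $(h,u,b)$, fixes $X_0$, and multiplies this trace by $e^{i(k-j)\vartheta}$. The trace therefore vanishes for $j\ne k$.

Now replace $B$ by $BO$, where $O$ is an independent Haar orthogonal $d\times d$ matrix. This preserves the law of the model and turns $F_{jk}$ into $O^\top F_{jk}O$. Given $F$, the variable $\bt_j^\top O^\top F_{jk}O\bt_k$ has mean $\bt_j^\top\bt_k\,d^{-1}\Tr F_{jk}$ and variance at most $C\|F\|^2\|\bt\|^4/d$. Consequently,
\begin{equation}\label{eq:quad}
\bt^\top F\bt-\beta^{-1}\sum_k\tau[A_{0,k}f(X_0)]\,\|\bt_k\|^2\to0 .
\end{equation}
The choice $f(x)=1/(x+\kappa)$ completes the proof for $\kappa>0$.

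\paragraph{Step 4: The case $\kappa=0$.}
Let $\beta T>1$ and $\kappa\downarrow0$. By Lemma~\ref{lem:compare} each $M_k$ increases, so each $m_k$ converges and $g_{T-1}$ is bounded below. Since $g_{k-1}\ge g_k/r^2$, all weights are bounded below. Hence $M_k\le1-\beta m_0\le1-c$ for $k\ge1$, and the ratios $\Lambda(M_k)$ stay in a compact subset of $(0,\infty)$. If one weight diverged, all would, and $M_0$ would tend to $\beta T>1$. The weights therefore have finite positive limits, and these solve \eqref{eq:system} with $\kappa=0$.

The matrix $D=P_0-P_\kappa$ satisfies $0\preceq D\preceq I$ and
\[
n^{-1}\Tr D\le1-n^{-1}\Tr P_\kappa\to1-M_0(\kappa).
\]
By positivity and the rotation of Step 3,
\[
\E\,\bt^\top D\bt\le T\sum_k\E\,\bt_k^\top D_{kk}\bt_k\le T\|\bt\|^2\,\E\Tr D/d .
\]
Since $M_0(\kappa)\to1$, letting $n\to\infty$ and then $\kappa\downarrow0$ proves both limits for $P_0$. \qed

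\subsection{The test risk}\label{app:risk}

Let $K=S^\top S$. Let the columns of $U$ be the training inputs divided by $\sqrt N$, and let $\mathbf y$ be the vector of labels. Then $\mathcal R=\sigma^2+\E[\|\hat\bt-\bt\|^2\mid K]$, where
\begin{equation}\label{eq:thetahat}
\hat\bt=S^\top\hat{\mathbf a}=KU(U^\top KU+\lambda I)^{-1}\mathbf y/\sqrt N .
\end{equation}
This is ridge regression on the Gaussian features $K^{1/2}\bu$.

Fix $\lambda>0$. If the spectrum of $K$ lies in a fixed compact subset of $(0,\infty)$, this regression is well specified, with the bounded coefficient vector $K^{-1/2}\bt$. The known asymptotic risk \cite{hastie,bach} is then
\begin{equation}\label{eq:known}
\mathcal R=\frac{\sigma^2+\|(I-P_{\hat\kappa})\bt\|^2}{1-N^{-1}\Tr P_{\hat\kappa}^2}+o(1),\qquad
\frac\lambda{\hat\kappa}+\frac1N\Tr P_{\hat\kappa}=1,
\end{equation}
where $P_\kappa=K(K+\kappa I)^{-1}$. We may average over the design because the conditional risk is bounded by a polynomial in $\|U\|$, whose moments are bounded.

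We extend \eqref{eq:known} to all $0\preceq K\preceq CI$. Replacing $K$ by $K+\eta I$, with $0<\eta\le1$, changes \eqref{eq:thetahat} by at most $C\eta(1+\|U\|)^3\|\mathbf y\|/\sqrt N$. It therefore changes $\mathcal R$ by $O(\eta)$, uniformly in $n$. The fraction in \eqref{eq:known} also changes by $O(\eta)$. Indeed, $\hat\kappa\in[\lambda,C]$, the left side of its equation has derivative at most $-\lambda/C^2$ on this interval, and the denominator is at least $\lambda/\hat\kappa$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives the extension.

Theorem~\ref{thm:law} and monotonicity in $\kappa$ give $\hat\kappa\to\kappa$. Now use
\[
P_\kappa^2=P_\kappa+\kappa\,\partial_\kappa P_\kappa,\qquad (I-P_\kappa)^2=I-P_\kappa+\kappa\,\partial_\kappa P_\kappa .
\]
Since $\beta\,\partial_\kappa m_k=-\tau[A_{0,k}(X_0+\kappa)^{-2}]$, Step 3 with $f(x)=(x+\kappa)^{-2}$ gives the stated limit. The bounds on $e_k$ follow from $(\mathbf v^\top H\mathbf v)^2\le\mathbf v^\top H^2\mathbf v\le\mathbf v^\top H\mathbf v$, for $H=I-P_\kappa$ and a unit vector $\mathbf v$ supported on lag $k$.

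For least squares, $n_0=\operatorname{rank}S=\Tr P_0$ satisfies $n_0/n\to1$. The residual $\bt^\top(I-P_0)\bu+\epsilon$ is independent of $\bz$. The mean of an inverse Wishart matrix then gives
\[
\mathcal R=\bigl(\sigma^2+\bt^\top(I-P_0)\bt\bigr)\frac{N-1}{N-n_0-1},
\]
and Theorem~\ref{thm:law} applies. \qed

\section{Proof of Theorem~\ref{thm:shape}}\label{app:shape}

\paragraph{Part (i).}
The sequence $M_k$ and the function $\Lambda$ are strictly decreasing. Hence $g_k/g_{k-1}=\Lambda(M_k)$ is strictly increasing. It lies strictly between $\Lambda(1)$ and $r^2$, which gives the two monotone cases.

\medskip
For the remaining proofs, let $k_*$ minimize $g_k$, and put $x_k=\Lambda(M_k)-1$ for $0\le k\le T$. The sequence $x_k$ increases to $x_T=r^2-1$, and
\begin{equation}\label{eq:dyn}
g_k-g_{k-1}=x_kg_{k-1}\quad(1\le k<T),\qquad M_k-M_{k+1}=\beta m_k\le\beta g_k\quad(0\le k<T).
\end{equation}

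\begin{lemma}[Small weights occur near the unit circle]\label{lem:crude}
Uniformly in the parameters $r,\kappa$ of Theorem~\ref{thm:profile}, for large $T$ we have $g_{k_*}=O(1/T)$, $x_{k_*}\le0\le x_{k_*+1}$, $g_0\ge c$, and
\begin{equation}\label{eq:crude}
|M_k-p|+|M_{k+1}-p|\le C\sqrt{g_k}\qquad(0\le k<T).
\end{equation}
\end{lemma}
\begin{proof}
The number $p$ is bounded away from one. Since $\Lambda'<0$ on $[0,1)$, we have $|\Lambda(t)-1|\ge c|t-p|$ on $[0,1]$.

From $\beta Tm_{k_*}\le1$ we get $g_{k_*}=O(1/T)$. If $k_*=0$, then $M_1=1-O(1/T)>p$ and $g_1<g_0$, a contradiction. So $k_*\ge1$ and $x_{k_*}\le0$. The inequality $x_{k_*+1}\ge0$ follows from minimality if $k_*<T-1$, and from $r\ge1$ otherwise. Thus $M_{k_*+1}\le p\le M_{k_*}$.

For $k_*<j<T$, \eqref{eq:dyn} gives
\[
\beta(g_j-g_{j-1})\ge c(p-M_j)(M_{j-1}-M_j)\ge c\int_{M_j}^{M_{j-1}}(p-t)_+\,dt .
\]
Summing yields $\beta g_k\ge c(p-M_k)^2/2$ for $k>k_*$. For $1\le j\le k_*$ we have $g_{j-1}\ge g_j$, so
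\[
\beta(g_{j-1}-g_j)\ge|x_j|\beta g_j\ge c(M_j-p)(M_j-M_{j+1})\ge c\int_{M_{j+1}}^{M_j}(t-p)_+\,dt .
\]
Summing yields $\beta g_k\ge c(M_{k+1}-p)^2/2$ for $k<k_*$. Together with $M_k-M_{k+1}=\beta m_k\le\beta\sqrt{g_k}$, these bounds prove \eqref{eq:crude} for every $k$, including $k_*$. Finally, $1-p=\kappa g_0+M_0-p\le\bar\kappa g_0+C\sqrt{g_0}$, so $g_0\ge c$.
\end{proof}

\paragraph{Part (ii).}
Lemma~\ref{lem:crude} bounds $g_0$ below. At $k=T-1$, \eqref{eq:crude} gives $p\le C\sqrt{g_{T-1}}$. By part (i), $m_j\ge m_k$ for all $j$ on at least one side of $k$. Hence $\beta m_k\min(k+1,T-k)\le1$. If $m_k\le\frac12$, then $g_k\le2m_k$, and \eqref{eq:crude} gives the claim. Otherwise $\min(k+1,T-k)\le2/\beta$, and the claim is immediate.

\paragraph{Part (iii).}
Here $M_0=1$. Fix a small $\varepsilon>0$, and let $\zeta=\max\{\Lambda(p+\varepsilon),1/\Lambda(p-\varepsilon)\}<1$.

If $\beta k\le1-p-2\varepsilon$, then $M_k\ge p+2\varepsilon$. Let $j\ge k$ be the last index with $M_j\ge p+\varepsilon$. Then $g_i\le\zeta^{i-k}g_k$ for $k\le i\le j$, so
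\[
\varepsilon\le M_k-M_{j+1}\le\beta g_k/(1-\zeta).
\]
If $\beta(T-k)\le p-2\varepsilon$, then $M_k\le p-2\varepsilon$. Let $j<k$ be the last index with $M_j>p-\varepsilon$. Then $g_i\le\zeta^{k-i}g_k$ for $j\le i\le k$, so
\[
\varepsilon\le M_j-M_{k+1}\le\beta g_k/(1-\zeta).
\]
Thus $m_k\to1$ uniformly on these two ranges, and together they contribute $1-4\varepsilon-o(1)$ to $M_0$.

Now let $\beta k\to x\in(1-p,\ell-p)$. By part (i), at least $c/\beta$ indices outside the two ranges have $m_j\ge m_k$, with $c$ independent of $\varepsilon$. So $cm_k\le4\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. \qed

\section{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

Let $\eta>0$ be a small constant and $I=\{k:g_k\le\eta\}$. For large $T$, this is an interval $[i_0,i_1]$ containing $k_*$. Since $M_0\le1$, only $O(1)$ lags lie outside $I$. Since $g_0\ge c$, we may assume $i_0\ge1$. Put
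\[
G_k=\beta g_k/\varrho,\qquad \Delta_k=x_{k+1}-x_k,\qquad \omega=\sqrt{G_{k_*}/2},\qquad q(x)=2\omega^2+x^2/2 .
\]
Lemma~\ref{lem:crude} shows that $\omega\to0$. By \eqref{eq:crude} and the mean value theorem,
\begin{equation}\label{eq:local}
|x_k|+|x_{k+1}|=O(\sqrt{G_k}),\qquad \Delta_k=G_k\bigl(1+O(\sqrt{G_k})\bigr)\qquad(k\in I).
\end{equation}
The constants in \eqref{eq:local} and in Step 1 do not depend on $\eta$ once it is small.

\paragraph{Step 1: An almost conserved quantity.}
Let $H_k=G_k-x_k^2/2$. For $k,k+1\in I$, \eqref{eq:dyn} and \eqref{eq:local} give
\[
H_{k+1}-H_k=(G_k-\Delta_k)x_{k+1}+\Delta_k^2/2=O(G_k\Delta_k).
\]
Fix $k\in I$ and sum between $k_*$ and $k$. On this range $G_j\le G_k$, and the increments $\Delta_j$ add up to $|x_k-x_{k_*}|=O(\sqrt{G_k})$. Also $|x_{k_*}|\le\Delta_{k_*}=O(G_{k_*})$. Hence $H_k=2\omega^2+O(G_k^{3/2})$. Using \eqref{eq:local} once more,
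\begin{equation}\label{eq:energy}
q(x)=G_k\bigl(1+O(\sqrt{G_k})\bigr)\qquad(k\in I,\ x_k\le x\le x_{k+1}).
\end{equation}
We now fix $\eta$ so that, on $I$, we have $|x_k|,|x_{k+1}|\le\frac12$ and the relative errors in \eqref{eq:local} and \eqref{eq:energy} are at most $\frac12$.

\paragraph{Step 2: Counting steps.}
Define
\[
\Phi(x)=\int_{-\infty}^x\frac{dt}{q(t)}=\frac1\omega\Bigl(\frac\pi2+\arctan\frac x{2\omega}\Bigr),
\qquad\text{so that}\qquad q(x)=\frac{2\omega^2}{\sin^2(\omega\Phi(x))}.
\]
For $k\in I$ and $x\in[x_k,x_{k+1}]$, \eqref{eq:local} and \eqref{eq:energy} give $1/\Delta_k=1/q(x)+O(q(x)^{-1/2})$. We integrate over this interval and sum over $k$. Since $\int_{-1}^1q^{-1/2}=O(\log(1/\omega))$,
\begin{equation}\label{eq:count}
k-i_0=\Phi(x_k)-\Phi(x_{i_0})+O(\log(1/\omega))\qquad(i_0\le k\le i_1+1).
\end{equation}

\paragraph{Step 3: The two ends.}
We have $g_{i_0}=(1+x_{i_0})g_{i_0-1}\ge\eta/2$, so $q(x_{i_0})\ge c$ by \eqref{eq:energy}. As $\omega\to0$ and $x_{i_0}\le0$, it follows that $x_{i_0}\le-c$. Thus $\Phi(x_{i_0})=O(1)$.

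If $i_1=T-1$, then $x_{i_1+1}=r^2-1$. Otherwise $g_{i_1}=g_{i_1+1}/(1+x_{i_1+1})\ge\eta/2$, and the same argument gives $c\le x_{i_1+1}\le r^2-1$. In both cases $\Phi(x_{i_1+1})=\Phi(r^2-1)+O(1)$.

Since $i_0$ and $T-i_1$ are bounded, \eqref{eq:count} yields $\Phi(r^2-1)=T+O(\log(1/\omega))$. Now $\omega\Phi(r^2-1)\in[\pi/2,\pi]$ and $\omega\log(1/\omega)\to0$, so $\omega\asymp1/T$. We conclude that
\begin{equation}\label{eq:clock}
\Phi(x_k)=k+O(\log T)\quad(k\in I),\qquad
\omega T-\arctan\frac{T(r^2-1)}{2\omega T}=\frac\pi2+O\Bigl(\frac{\log T}T\Bigr).
\end{equation}

\paragraph{Step 4: Limit.}
The function $t\mapsto t-\arctan(T(r^2-1)/(2t))$ has derivative at least one on $(0,\infty)$, and it equals $\pi/2$ at $t=\phi$. Hence $\omega T=\phi+O(\log T/T)$. The formula for the minimum follows from $g_{k_*}=2\varrho\omega^2/\beta$.

Let $\delta T\le k\le(1-\delta)T$. Then $k\in I$, and \eqref{eq:clock} gives $\omega\Phi(x_k)=\phi k/T+O(\log T/T)$. This angle stays away from $0$ and $\pi$, so
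\[
q(x_k)=\frac{2\phi^2}{T^2\sin^2(\phi k/T)}\Bigl(1+O\bigl(\tfrac{\log T}T\bigr)\Bigr).
\]
By \eqref{eq:energy}, $G_k=O(T^{-2})$, and therefore $m_k=(\varrho/\beta)\,q(x_k)(1+O(1/T))$. \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\paragraph{Part (i).}
For $r\le1$ the memory curve decreases, so $\mu_T(r)=M_{T-1}/\beta$. By Lemma~\ref{lem:compare}, this is largest at $r=1$. Theorem~\ref{thm:profile} applies there with $\phi=\pi/2$ and $\varrho=1/\operatorname{Var}(\nu)$. Along $r_T$ it applies with $\phi\to\pi$ and $\varrho\to1/\operatorname{Var}(\nu)$.

\paragraph{Part (ii).}
Put $J(r)=\beta T^2\mu_T(r)/(2\pi^2)$. By part (i), $J\le\frac14+o(1)$ on $(0,1]$. We treat the remaining radii in two ranges.

\emph{The range $1\le r\le7$.} Let $\varepsilon=r^2-1$. Since $\Lambda(1)=0$, Theorem~\ref{thm:profile} applies on the whole range and gives
\begin{equation}\label{eq:J}
J(r)=\frac{(\phi/\pi)^2}{1+\varepsilon}+O\Bigl(\frac{\log T}T\Bigr),\qquad \pi-\phi=\arctan\frac{2\phi}{\varepsilon T},
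\end{equation}
where the arctangent is $\pi/2$ at $\varepsilon=0$. If $\varepsilon\asymp T^{-1/2}$, then $\phi/\pi=1-2/(\varepsilon T)+O(1/T)$, and so
\begin{equation}\label{eq:square}
J(r)=1-\varepsilon-\frac4{\varepsilon T}+O\Bigl(\frac{\log T}T\Bigr)
=1-\frac4{\sqrt T}-\frac{(\varepsilon\sqrt T-2)^2}{\varepsilon T}+O\Bigl(\frac{\log T}T\Bigr).
\end{equation}
This gives the stated value at $r=1+T^{-1/2}$.

Suppose that $r\in[1,7]$ does at least as well. The factors $(\phi/\pi)^2$ and $(1+\varepsilon)^{-1}$ are at most one, so each must be $1-O(T^{-1/2})$. By \eqref{eq:J}, this forces $\varepsilon\asymp T^{-1/2}$. Then \eqref{eq:square} gives the same asymptotic value for $J(r)$, and also $(\varepsilon\sqrt T-2)^2=O(\log T/\sqrt T)$. Thus $\sqrt T(r-1)\to1$.

\emph{The range $r>7$.} It suffices to show that $J(r)<\frac12$ for large $T$, uniformly in $r$. Suppose otherwise, so that $g_*=\min_kg_k\ge c/T^2$. Split the lags into the two monotone branches $k\le k_*$ and $k>k_*$. For each $s=2^ig_*<1$ with $i\ge0$, the lags of one branch that satisfy $s\le g_k<2s$ form a run of consecutive indices. Let $L$ be its length, and suppose $L\ge2$.

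Within the run, $x_{k+1}-x_k=r^2\beta m_k\ge r^2\beta s/2$. The $L-1$ numbers $x_k=g_k/g_{k-1}-1$ with both $k-1$ and $k$ in the run have a common sign. Therefore
\[
\sum|x_k|\ge r^2\beta s\,(L-1)(L-2)/4 .
\]
The ratio of the largest to the smallest weight in the run is at least $1+\sum|x_k|$, and it is less than two. Hence $L\le2+2/(r\sqrt{\beta s})$, which also holds when $L<2$.

There are $O(\log T)$ values of $s$, and at most $2/\beta$ lags have $g_k\ge1$. Summing over both branches,
\[
T\le O(\log T)+\frac{4}{(1-2^{-1/2})\,r\sqrt{\beta g_*}}\le O(\log T)+\frac2{\sqrt{\beta g_*}} .
\]
So $\beta T^2g_*\le4+o(1)$, and $J(r)\le2/\pi^2+o(1)<\frac12$. This contradiction completes the proof. \qed

\end{document}
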